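\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\rgrad}{\widetilde{\nabla}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\newcommand{\myparagraph}[1]{\smallskip\noindent\textbf{#1.}}
\newcommand{\yr}[1]{\textit{\textbf{#1}}}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\title{Exact Block Coordinate Descent on Smooth Manifolds:\\
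Convergence to Local Minimizers\\ under Generic Separable Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cyclic block coordinate descent with exact block minimization can circle forever away from all stationary points, as Powell showed in 1973. General guarantees therefore assume convexity or unique block minimizers, or else change the algorithm. We prove that this failure is not generic. Take any smooth objective with compact sublevel sets on a product of properly embedded manifolds, and add almost any block-separable cubic, damped on unbounded blocks. Then every run converges linearly to a stationary point of the perturbed objective, from every initialization and however ties are broken. If the perturbation is an arbitrarily small separable random series containing all degrees, the run from any fixed initialization almost surely converges to a strict local minimizer of the perturbed objective. We assume no convexity, analyticity, or uniqueness; the constants in the rates are not explicit. A four-block Burer--Monteiro example shows that the perturbation cannot simply be omitted, and disproves a rate stated by Peng and Vidal. For Burer--Monteiro problems with $b$ blocks of width $d$ we also prove a result without perturbation. If the cost blocks between cyclically consecutive indices are invertible, and the last $b-1$ initial blocks together have rank $(b-1)d$, the method converges to a global solution of the semidefinite program.
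\end{abstract}

\section{Introduction}
Our subject is the simplest block method for the problem
\begin{equation}\label{eq:obj}
\min_{x\in\cM}F(x),\qquad \cM:=\cM_1\times\cdots\times\cM_b,\qquad \cM_i\subset\bbR^{n_i},
\end{equation}
in which neither $F$ nor the closed sets $\cM_i$ need be convex. The method visits the blocks in turn and minimizes exactly over each one (Algorithm~\ref{algo}).

\begin{algorithm}[h]
\DontPrintSemicolon
Choose $x^0\in\cM$\;
For $t\gets0,1,2,\dots$:\;
\quad\quad For $i\gets1,\dots,b$:\;
\quad\quad\quad\quad Pick any $x_i^{t+1}\in\argmin_{\xi\in\cM_i}F(x^{t+1}_{1:i-1},\xi,x^t_{i+1:b})$\;
\caption{Exact Block Coordinate Descent}\label{algo}
\end{algorithm}

The difficulty in analyzing Algorithm~\ref{algo} is that a block can jump a long way while the objective hardly moves. The jump changes the gradients of the other blocks, so small progress does not imply a small gradient. The usual remedy is to assume that every block subproblem has a unique solution. On non-convex sets this assumption fails robustly.

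We ask what the algorithm does on a \emph{typical} problem without that assumption. To define ``typical'', we keep the coupling between the blocks fixed and replace $F$ by $F+\sum_i h_i(x_i)$, where the $h_i$ are generic and as small as we please. For smooth objectives with compact sublevel sets, the resulting picture is the one familiar from gradient descent on a Morse function. Every run converges linearly, and for a sufficiently rich random perturbation, the run from a given point almost surely ends at a local minimizer of the perturbed objective.

Section~\ref{section:examples} shows what can go wrong. Sections~\ref{section:prior} and~\ref{section:contribution} place our results among earlier ones. Sections~\ref{section:background}--\ref{section:minimizers} state the theorems, and Section~\ref{section:conclusion} discusses their limits. The appendix contains the proofs.

\section{Examples}\label{section:examples}
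\subsection{Exact Minimization Can Fail on Compact Manifolds}
Let $C\in\bbR^{bd\times bd}$ be symmetric, with $d\times d$ blocks $C_{ij}$. Max-Cut, rotation averaging, and generalized Procrustes analysis lead to the following semidefinite program and its Burer--Monteiro factorization \cite[Example 21]{PV}:
\begin{align}
&\min_{X\succeq0}\ \tr(CX) &&\text{s.t. } X_{ii}=I_d\ \ (i=1,\dots,b),\tag{SDP}\label{eq:SDP}\\
&\min_{Y=[Y_1,\dots,Y_b]}\ \tr(CY^\top Y) &&\text{s.t. } Y_i\in\bbR^{r\times d},\ Y_i^\top Y_i=I_d\ \ (i=1,\dots,b).\tag{BM}\label{eq:BM}
\end{align}

\begin{example}[A Rotating Run]\label{example:rotate}
Take $b=4$, $d=1$, $r=2$, and $\varphi=\pi/8$. With indices modulo $4$, let $C_{ii}=0$, $C_{i,i\pm1}=1$, and $C_{i,i+2}=-2\cos\varphi$. Write the successive block values as unit complex numbers $v_s$. The subproblem at step $s$ minimizes the inner product with
\[
g_s:=v_{s-1}-2\cos\varphi\cdot v_{s-2}+v_{s-3},
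\]
so $v_s$ is its unique solution whenever $g_s/v_s$ is real and negative. Put $v_s/v_{s-1}=e^{\mathrm i(\varphi+a_s)}$. Up to terms of second order in $(a_{s-2},a_{s-1},a_s)$,
\[
g_s/v_s=(a_{s-1}\sin\varphi-a_{s-2}\sin3\varphi)+\mathrm i\,(a_{s-1}\cos\varphi-a_{s-2}\cos3\varphi).
\]
Near the origin, the equation $\operatorname{Im}(g_s/v_s)=0$ therefore defines a smooth map $(a_{s-1},a_s)\mapsto(a_{s-2},a_{s-1})$. Its derivative at the origin has eigenvalues $0$ and $1/\mu$, where $\mu=\cos3\varphi/\cos\varphi\in(0,1)$. The unstable manifold theorem \cite[Theorem 5.1]{HPS} gives an invariant curve tangent to $(1,\mu)$. A backward orbit on the positive half of this curve gives a solution with $a_s>0$, $a_s\to0$, and $a_s/a_{s-1}\to\mu$. Along it,
\[
g_s/v_s=-(2\sin\varphi+o(1))\,a_{s-2}<0
\]
for large $s$. Discarding an initial segment, we obtain a run of Algorithm~\ref{algo} in which every subproblem has a unique solution. Yet the norm of the Riemannian gradient in block $3$ at $x^t$ tends to $4\cos\varphi\sin2\varphi>0$.
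\end{example}

Theorem 4 of \cite{PV}, applied with no gradient blocks, asserts that $\min_{t\le T}\|\rgrad F(x^t)\|=O(T^{-1/2})$ for Algorithm~\ref{algo} on compact manifolds. Example~\ref{example:rotate} satisfies its hypotheses and contradicts this conclusion. The proof in \cite{PV} uses the fact that an exact step decreases $F$ at least as much as a gradient step. It also needs the \emph{length} of the exact step to be controlled by that decrease, and this is what fails.

\subsection{Two Remedies That Do Not Work}
\begin{example}[Uniqueness Is Not Generic]\label{example:unique}
Let $\cM_1=\cM_2$ be the unit circle, let $a$ and $u$ be the first coordinates of $x_1$ and $x_2$, and let $F=-a^2+au$. Add any continuous $h$ with $\sup|h|<1/2$. The minima of $F+h$ over the arcs $\{a\ge0\}$ and $\{a\le0\}$ depend continuously on $x_2$, and their order is reversed between $u=1$ and $u=-1$. They thus agree for some $x_2$. No block minimizer has $a=0$, so that subproblem has at least two solutions.
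\end{example}

\begin{example}[Linear Perturbations Leave Cycles]\label{example:linear}
Consider a smooth version of Powell's function \cite{Powell} on $\bbR^3$, with an added linear term:
\[
-x_1x_2-x_2x_3-x_3x_1+\psi(x_1)+\psi(x_2)+\psi(x_3)+\langle c,x\rangle.
\]
Here $\psi\ge0$ is smooth, vanishes on $[-1,1]$, and grows quartically. Let $\bar x$ solve $\bar x_j+\bar x_k=c_i$ for $\{i,j,k\}=\{1,2,3\}$. At step $s$, give the current block $i$ the value $\bar x_i+(-1)^s/2$. The offsets of the other two blocks cancel, so the subproblem is to minimize $\psi$. For every small $c$, this is a valid way to break the tie. At every iterate, one partial derivative equals $\pm1$.
\end{example}

\section{Prior Art on Exact Block Minimization: After Powell}\label{section:prior}

\myparagraph{Convergence by Assumption} In \yr{1973}, Powell \cite{Powell} showed that exact coordinate descent can cycle in three variables. Example~\ref{example:rotate} is an instance of his phenomenon. The classical positive results exclude it through unique block minimizers \cite[Proposition 2.7.1]{Bertsekas}, generalized convexity, or a restriction to two blocks. In \yr{2000} and \yr{2001}, Grippo \& Sciandrone \cite{GS} and Tseng \cite{Tseng} showed that such conditions are needed on only $b-2$ blocks. In \yr{2023}, Peng \& Vidal \cite[Theorem 1]{PV} allowed arbitrary closed blocks while retaining uniqueness. These results concern limit points of the iterates.

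\myparagraph{Convergence by Modification} One can instead add a proximal term \cite{GS,ABS}, or update only the block with the largest gain \cite{CHLZ}. Won et al.\ \cite{WZL} observed oscillation of exact block updates on Stiefel manifolds and used the first of these remedies.

\myparagraph{Saddle Points} In \yr{2019}, Lee et al.\ \cite{Lee} proved that many first-order methods avoid strict saddles from almost every initialization, using an invertible Jacobian. Li et al.\ \cite{LZT} treated two-block exact minimization under strong bi-convexity and a rank condition. In \yr{2025}, Mu\c{s}at \& Boumal \cite{MB} weakened invertibility to the requirement that preimages of null sets be null. A pass of Algorithm~\ref{algo} forgets its first block and may be discontinuous or multivalued, so these theorems do not cover our setting.

\myparagraph{Genericity} Perturbing a problem and applying Sard's theorem is a standard idea; see \cite{DIL} for linear perturbations of semialgebraic problems. Generic convergence results are known for particular dynamics, such as the higher-order power method \cite{HL} and continuous-time best response in finite potential games \cite{SMK}. We know of none for Algorithm~\ref{algo} with general non-convex blocks.

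\myparagraph{Burer--Monteiro Factorization} For $d=1$, Algorithm~\ref{algo} applied to \eqref{eq:BM} is the \emph{Mixing method}. In \yr{2017}, Wang et al.\ \cite{WCK} proved its convergence to critical points assuming that the norms $|g_s|$ stay bounded away from zero \cite[Assumption 3.2]{WCK}. Example~\ref{example:rotate} shows that this assumption cannot simply be deleted. Their global optimality theorem holds for $r>\sqrt{2b}$ and almost every cost and initialization, but it is for a variant with a step size. Erdogdu et al.\ \cite{EOPV} obtained rates for greedy and random block selection. The related row-by-row method \cite{WGS} keeps a positive margin from the boundary of the semidefinite cone.

\section{Our Contribution}\label{section:contribution}
We leave Algorithm~\ref{algo} unchanged. The first three results concern the perturbed objective and assume compact sublevel sets.
\begin{itemize}
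\item (\textit{Convergence}) For almost every separable cubic perturbation, damped on unbounded blocks, every run converges to a single point. The blocks may be closed semialgebraic sets, and $F$ may be a smooth function plus continuous semialgebraic separable terms (Theorem~\ref{theorem:convergence}).
\item (\textit{Rates}) If the blocks and $F$ are smooth, convergence is linear, and only $O(\log(1/\epsilon))$ iterates fail to be $\epsilon$-stationary. The bound refuted by Example~\ref{example:rotate} also becomes true, with a different constant. The constants depend on the perturbation and the initial sublevel set (Theorem~\ref{theorem:rate}).
\item (\textit{Local Minimizers}) In the smooth case, a random perturbation containing all degrees makes the limit from any fixed initialization a strict local minimizer, almost surely (Theorem~\ref{theorem:local}).
\item (\textit{Global Minimizers}) With no perturbation, Algorithm~\ref{algo} solves \eqref{eq:SDP} whenever the cyclically consecutive cost blocks are invertible and $[Y_2^0,\dots,Y_b^0]$ has full column rank (Theorem~\ref{theorem:BM}).
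\end{itemize}

\section{Technical Background}\label{section:background}
\myparagraph{Perturbations} Smooth means $C^\infty$, and manifolds are embedded and have no boundary. Fix smooth weights $w_i:\bbR^{n_i}\to(0,\infty)$ such that $w_ip$ is bounded on $\cM_i$ for every polynomial $p$. One may take $w_i=1$ if $\cM_i$ is compact, and $w_i(\xi)=e^{-\|\xi\|^2}$ in general. Define
\[
\cH_D:=\Big\{h(x)=\sum_{i=1}^b h_i(x_i):\ h_i=w_ip_i,\ \deg p_i\le D\Big\},\qquad F_h:=F+h.
\]
We identify $h$ with its coefficient vector, and ``almost every'' refers to Lebesgue measure on the coefficients. The degree $D$ is \emph{admissible} if $D\ge3$, or if $D=2$ and each $\cM_i$ lies in a Euclidean sphere. The second case includes Stiefel manifolds, rotations, and permutation matrices.

\myparagraph{Sweeps \& Runs} Write $F_h^i(\xi;u):=F_h(u_{1:i-1},\xi,u_{i+1:b})$ for the subproblem in block $i$ at $u\in\cM$. A pair $(x,y)\in\cM^2$ is a \emph{sweep} if each $y_i$ minimizes $F_h(y_{1:i-1},\cdot,x_{i+1:b})$ over $\cM_i$. A \emph{run} for $F_h$ is a sequence whose consecutive terms form sweeps. Runs are exactly the possible outputs of Algorithm~\ref{algo} applied to $F_h$.

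A point $x$ is a \emph{coordinate-wise minimizer} if $(x,x)$ is a sweep. It is \emph{strict} if each $x_i$ is the only minimizer of $F_h^i(\cdot;x)$. On a manifold, a subproblem is \emph{regular} if it has exactly one minimizer and its Hessian there is positive definite. The Riemannian gradient is denoted by $\rgrad$.

\myparagraph{Transversality} We use two cases of the parametric transversality theorem \cite[Theorem 6.35]{LeeBook}.
\begin{fact}\label{fact}
Let $\Psi(h,z)\in\bbR^k$ be smooth on an open subset of $\bbR^p\times\bbR^m$, with $\partial_h\Psi$ everywhere surjective.
\textup{(a)} If $\Sigma\subset\bbR^k$ is a submanifold of codimension greater than $m$, then $\Psi(h,\cdot)$ misses $\Sigma$ for almost every $h$.
\textup{(b)} If $k=m$, then for almost every $h$, $\partial_z\Psi$ is invertible at every zero of $\Psi(h,\cdot)$.
\end{fact}

\section{Convergence}\label{section:convergence}
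Convergence itself needs little smoothness.
\begin{assumption}\label{assumption:basic}
Each $\cM_i$ is non-empty, closed, and a countable union of smooth submanifolds, called \emph{pieces}. The function $F:\cM\to\bbR$ is continuous, has compact sublevel sets, and is smooth on each product of pieces.
\end{assumption}
By semialgebraic stratification, suitable pieces exist whenever the blocks are semialgebraic and $F$ is a smooth function plus continuous semialgebraic terms $R_i(x_i)$. This covers rank constraints, sparsity constraints, finite sets, and $\ell_1$ penalties. Since $h$ is bounded, $F_h$ inherits Assumption~\ref{assumption:basic}.

Example~\ref{example:unique} shows that individual ties cannot be removed. The next proposition removes ties that fit together into a whole sweep.

\begin{prop}\label{prop:generic}
Under Assumption~\ref{assumption:basic}, if $D$ is admissible, then almost every $h\in\cH_D$ has the following properties.
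\begin{itemize}
\item[\textup{(G1)}] Let $x,y\in\cM$. Suppose that for each $i$, both $x_i$ and $y_i$ minimize $F_h^i(\cdot;u^i)$ for some $u^i\in\prod_j\{x_j,y_j\}$. Then $x=y$.
\item[\textup{(G2)}] On each product of pieces, the Hessian of $F_h$ at every critical point is nonsingular and has nonsingular diagonal blocks.
\end{itemize}
\end{prop}
The reason for (G1) is a count. In a sweep that makes no progress, the old value of each block is a minimizer, just as the new one is. Each unknown therefore comes with its own stationarity equation. Every block that jumps adds one more equation, the equality of two objective values, so the system is overdetermined.

\begin{theorem}\label{theorem:convergence}
Suppose Assumption~\ref{assumption:basic} holds and $D$ is admissible. For almost every $h\in\cH_D$, every run for $F_h$ converges to a strict coordinate-wise minimizer of $F_h$.
\end{theorem}
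If $F$ is differentiable on the ambient space, the limit is a stationary point of $F_h$ by \cite[Proposition 1]{PV}. A single null set of perturbations serves for all initializations and all ways of breaking ties. By Example~\ref{example:linear}, the corresponding statement for linear perturbations is false.

\section{Convergence Rates}\label{section:rate}
For rates we specialize to manifolds.
\begin{assumption}\label{assumption:smooth}
Each $\cM_i$ is a non-empty smooth submanifold that is closed as a subset of $\bbR^{n_i}$, and is its own single piece. The function $F$ is smooth on $\cM$ and has compact sublevel sets.
\end{assumption}

\begin{theorem}\label{theorem:rate}
Suppose Assumption~\ref{assumption:smooth} holds and $D$ is admissible. For almost every $h\in\cH_D$ and every $\gamma\in\bbR$, there are $\kappa,K>0$ such that every run for $F_h$ with $F_h(x^0)\le\gamma$ satisfies
\begin{equation}\label{eq:decrease}
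F_h(x^t)-F_h(x^{t+1})\ge\kappa\big(\|x^{t+1}-x^t\|^2+\|\rgrad F_h(x^t)\|^2\big)\qquad\text{for all }t\ge0.
\end{equation}
Moreover, for every such run:
\begin{itemize}
\item[\textup{(a)}] for each $\epsilon\in(0,1/2]$, at most $K\log(1/\epsilon)$ indices $t$ have $\|\rgrad F_h(x^t)\|>\epsilon$;
\item[\textup{(b)}] the limit $\bar x$ satisfies $\|x^t-\bar x\|=O(\rho^t)$ for some $\rho<1$.
\end{itemize}
\end{theorem}
Inequality \eqref{eq:decrease} is the sufficient decrease that a proximal term is usually added to provide. Summing it gives a bound of the form sought in \cite{PV}:
\[
\min_{t=0,\dots,T}\|\rgrad F_h(x^t)\|\le\sqrt{\frac{F_h(x^0)-F_h(x^{T+1})}{\kappa\,(T+1)}}.
\]

\section{Convergence to Minimizers}\label{section:minimizers}
\subsection{Local Minimizers of the Perturbed Objective}
A strict coordinate-wise minimizer can be a saddle point. Random initialization need not avoid it, since exact minimization can map an open set to a single point. We therefore use the randomness of the perturbation.

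\begin{definition}[Random Series]\label{definition:random}
Enumerate the functions $w_i(x_i)x_i^\alpha$, over all blocks $i$ and all multi-indices $\alpha$, as $e_1,e_2,\dots$. Fix $\sigma_j>0$ such that $\sum_j\sigma_j\sup_{\cM}|e_j|<\infty$ and $\sum_j\sigma_j\|e_j\|_{C^k(B)}<\infty$ for every $k$ and every ball $B$. A \emph{random series} is $h=\sum_j\omega_je_j$, with independent coefficients $\omega_j$ uniform on $[-\sigma_j,\sigma_j]$.
\end{definition}
Any sufficiently fast decay of the $\sigma_j$ will do, and they can be arbitrarily small. The series is drawn once and then kept fixed.

\begin{theorem}\label{theorem:local}
Suppose Assumption~\ref{assumption:smooth} holds. Fix any $x^0\in\cM$, and let $h$ be a random series. Almost surely, there is exactly one run for $F_h$ from $x^0$, and it converges linearly to a local minimizer of $F_h$ with positive definite Riemannian Hessian.
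\end{theorem}
Here the exceptional set depends on $x^0$. It must do so in general, because a run can start at a saddle. The main step of the proof shows that a block which interacts with another block at the limit eventually stops repeating its earlier values. A separable perturbation can then disturb one late sweep almost without touching the rest of the run, and so push the run off a saddle.

\begin{corollary}\label{corollary:benign}
In the setting of Theorem~\ref{theorem:local}, suppose that every critical point of $F$ with positive semidefinite Hessian is a global minimizer. For each $\epsilon>0$ and each sufficiently small $\lambda>0$, the run for $F+\lambda h$ from $x^0$ almost surely converges to a point within distance $\epsilon$ of a global minimizer of $F$.
\end{corollary}

\begin{example}[Low-Rank Factorization]
If $r(r+1)>bd(d+1)$, then \eqref{eq:BM} satisfies the hypothesis of Corollary~\ref{corollary:benign} for almost every $C$ \cite[Corollary 5.9]{BVB}. Exact minimization of a slightly perturbed objective thus solves \eqref{eq:SDP} to any prescribed accuracy, almost surely.
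\end{example}

\subsection{Global Minimizers without Perturbation}
For \eqref{eq:BM} at high rank, a determinant identity can take the place of the perturbation.

\begin{theorem}\label{theorem:BM}
Let $b\ge2$, and suppose $C_{21},C_{32},\dots,C_{b,b-1},C_{1b}$ are invertible. Apply Algorithm~\ref{algo} to \eqref{eq:BM} from a feasible $Y^0$ such that $[Y_2^0,\dots,Y_b^0]$ has linearly independent columns, which requires $r\ge(b-1)d$. Then every subproblem encountered has a unique solution, the iterates converge to some $\bar Y$, and $\bar Y^\top\bar Y$ solves \eqref{eq:SDP}.
\end{theorem}
The hypotheses can be checked before running the algorithm. They hold, for instance, for almost every $C$ when $Y^0=I_{bd}$. The cost in Example~\ref{example:rotate} meets the invertibility condition, so the condition on $Y^0$ cannot be dropped even if one asks only for stationarity.

\section{Conclusion}\label{section:conclusion}
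For smooth objectives with compact sublevel sets, arbitrarily small generic separable perturbations eliminate Powell's cycling, although they need not make block minimizers unique. With a random series, they also eliminate convergence to saddles from any given initialization.

Three limitations remain. First, our constants come from compactness, so we obtain no complexity bound in terms of the dimension or the size of the perturbation. Second, Theorems~\ref{theorem:convergence}--\ref{theorem:local} describe typical behavior, and a perturbation can destroy a closed-form block update. Third, Theorem~\ref{theorem:BM} needs high rank. We have not settled whether the unperturbed cyclic method solves \eqref{eq:SDP} for almost every cost and initialization as soon as $r(r+1)>bd(d+1)$.

\appendix
\section{Proofs of Main Theorems}
The proofs use four standard lemmas, which are stated and proved in Appendix~\ref{section:aux}.

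\subsection{Proof of Proposition~\ref{prop:generic}}
\begin{proof}
To a pair $(x,y)$ violating (G1), attach the following data:
\begin{itemize}
\item the non-empty set $J=\{i:x_i\ne y_i\}$;
\item pieces $S_i\ni x_i$ for all $i$ and $S_i'\ni y_i$ for $i\in J$, with charts from fixed countable atlases;
\item for each $i$ and $j$, the choice of $x_j$ or $y_j$ as the $j$-th block of $u^i$.
\end{itemize}
There are countably many possibilities, so it suffices to treat one. Pairs with these data are parametrized by an open subset of $\bbR^m$, where $m=\sum_i\dim S_i+\sum_{i\in J}\dim S_i'$.

Put $\phi_i=F_h^i(\cdot;u^i)$, and let $\Psi(h,x,y)\in\bbR^{m+|J|}$ consist of
\[
d(\phi_i|_{S_i})(x_i)\quad(\text{all }i),\qquad
d(\phi_i|_{S_i'})(y_i)\quad(i\in J),\qquad
\phi_i(y_i)-\phi_i(x_i)\quad(i\in J).
\]
This map is smooth by Assumption~\ref{assumption:basic}. It vanishes at a violating pair, since a minimizer over $\cM_i$ is critical on every piece that contains it. The entries for block $i$ depend on $h$ only through $h_i$, because the other terms of $h$ add a constant to $\phi_i$. Lemma~\ref{lemma:interpolation}(a) therefore shows that $\partial_h\Psi$ is surjective. As $m+|J|>m$, Fact~\ref{fact}(a) with $\Sigma=\{0\}$ proves (G1).

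For (G2), work in a product chart on a product of pieces $S_1\times\cdots\times S_b$. By Lemma~\ref{lemma:interpolation}(b) with one point, varying $h$ changes $dF_h(x)$ and the $i$-th diagonal Hessian block $H_{ii}(x)$ arbitrarily and independently. Fact~\ref{fact}(b), applied to $dF_h$, gives nonsingular Hessians. For the diagonal blocks, apply Fact~\ref{fact}(a) to $(dF_h,H_{ii})$ with $\Sigma=\{0\}\times\{\text{symmetric matrices of rank }k\}$, for each $k<\dim S_i$.
\end{proof}

\subsection{Proof of Theorem~\ref{theorem:convergence}}
\begin{proof}
Assume (G1) and (G2). We first draw two consequences from (G1).

Suppose a sweep $(x,y)$ has $F_h(x)=F_h(y)$. None of its steps decreases $F_h$, so both $x_i$ and $y_i$ solve the $i$-th subproblem. Hence
\begin{equation}\label{eq:idle}
(x,y)\text{ is a sweep and }F_h(x)=F_h(y)\quad\Longrightarrow\quad x=y.
\end{equation}
Next, every coordinate-wise minimizer $x$ is strict. Otherwise, form $y$ by replacing one block of $x$ with another minimizer, and contradict (G1) with all $u^i=x$.

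Now consider a run. It stays in a compact sublevel set, and its objective values converge. By continuity, a limit of sweeps is a sweep. Every limit point of $(x^t,x^{t+1})$ is thus a sweep with no progress, and has the form $(\bar x,\bar x)$ by \eqref{eq:idle}. It follows that $\|x^{t+1}-x^t\|\to0$, and that every limit point of the run is a coordinate-wise minimizer.

A coordinate-wise minimizer is critical on some product of pieces. By (G2), the critical points on each such product are isolated in it, so there are only countably many coordinate-wise minimizers. The limit set of a bounded sequence with vanishing increments is connected. Being also countable, it is a single point.
\end{proof}

\subsection{Proof of Theorem~\ref{theorem:rate}}
\begin{proof}
Again we use only (G1) and (G2). We may assume that the compact set $S=\{F_h\le\gamma\}$ is non-empty. By (G2), it contains finitely many critical points.

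Let $\bar x\in S$ be a coordinate-wise minimizer. It is strict, and its diagonal Hessian blocks are positive semidefinite and nonsingular. All $b$ subproblems at $\bar x$ are therefore regular. By Lemma~\ref{lemma:regular}, each $x$ near $\bar x$ begins exactly one sweep $(x,T_h(x))$, where $T_h$ is smooth and fixes $\bar x$. Summing the growth bound of that lemma over the blocks gives
\[
F_h(x)-F_h(y)\ge c\|y-x\|^2,\qquad y=T_h(x),
\]
for some $c>0$. The $i$-th block of $\rgrad F_h$ vanishes at $(y_{1:i},x_{i+1:b})$, and $\rgrad F_h$ is locally Lipschitz. Hence $\|\rgrad F_h(x)\|=O(\|y-x\|)$. This proves \eqref{eq:decrease} for sweeps starting in an open neighborhood of the coordinate-wise minimizers in $S$.

The remaining sweeps that start in $S$ form a compact set. On it, the progress is positive by \eqref{eq:idle}, hence bounded away from zero, while $\|y-x\|$ and $\|\rgrad F_h(x)\|$ are bounded. Decreasing $\kappa$ proves \eqref{eq:decrease} everywhere.

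Let $\mathcal V$ be the finite set of critical values of $F_h$ in $S$. There is $\mu\in(0,1]$ with
\begin{equation}\label{eq:morse}
\|\rgrad F_h(x)\|^2\ge\mu\dist(F_h(x),\mathcal V)\qquad(x\in S).
\end{equation}
This follows from nondegeneracy near each critical point, and from compactness elsewhere.

Put $f_t=F_h(x^t)$ and $\delta(f)=\dist(f,\mathcal V)+\epsilon^2$. If $\|\rgrad F_h(x^t)\|>\epsilon$, then \eqref{eq:decrease} and \eqref{eq:morse} give $f_t-f_{t+1}\ge\theta\,\delta(f_t)$, where $\theta=\kappa\mu/2$. Since $\delta$ is $1$-Lipschitz, every such $t$ satisfies
\[
\int_{f_{t+1}}^{f_t}\frac{df}{\delta(f)}\ge\frac{\theta}{1+\theta},
\qquad\text{whereas}\qquad
\int_{\min F_h}^{\gamma}\frac{df}{\delta(f)}\le2|\mathcal V|\log\Big(1+\frac{\gamma-\min F_h}{\epsilon^2}\Big).
\]
The intervals $(f_{t+1},f_t)$ are disjoint, which proves (a).

For large $t$ we have $\dist(f_t,\mathcal V)=f_t-F_h(\bar x)$. By \eqref{eq:decrease} and \eqref{eq:morse}, this quantity decays geometrically. So do the step lengths, by \eqref{eq:decrease}, and summing them proves (b).
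\end{proof}

\subsection{Proof of Theorem~\ref{theorem:local}}
\begin{proof}
Identify $h$ with a point of the compact space $\Omega=\prod_j[-\sigma_j,\sigma_j]$. A \emph{$D$-slice} of $\Omega$ is obtained by fixing all coefficients of degree greater than $D$; we ignore its boundary, which is null. By Fubini's theorem, a Borel set is null if, for some $D$, it is null in every $D$-slice.

The set where (G1) or (G2) fails is a projection of a $\sigma$-compact set, hence Borel. Apply Proposition~\ref{prop:generic} on each $3$-slice, absorbing the fixed terms into $F$. We find that (G1) and (G2) hold almost surely. By the preceding proof, every run then converges linearly to a point with nonsingular Hessian at which all subproblems are regular. It remains to prove uniqueness of the run and to exclude saddles.

Number the single-block steps $s=1,2,\dots$. Let $i(s)\equiv s\pmod b$ be the block updated at step $s$, let $\phi_s$ be its subproblem, and let $z_s$ be the new value. Let $z_{1-b},\dots,z_0$ be the blocks of $x^0$. Denote by $U_s\subset\Omega$ the set on which the first $s$ subproblems are regular. By Lemma~\ref{lemma:regular}, $U_s$ is open, and $z_1,\dots,z_s$ are continuous on $U_s$ and smooth on its slices.

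Differentiating the optimality conditions in a direction $q=\sum_iq_i(x_i)$ gives
\begin{equation}\label{eq:variation}
A_k\dot z_k+\sum_{j=k-b+1}^{k-1}B_{kj}\dot z_j+\rgrad q_{i(k)}(z_k)=0\quad(k\ge1),\qquad \dot z_j=0\quad(j\le0).
\end{equation}
Here $A_k\succ0$ is the Hessian of $\phi_k$ at $z_k$. The operator $B_{kj}$ is the mixed second derivative of $F$ between blocks $i(k)$ and $i(j)$, evaluated just after step $k$. Recursion \eqref{eq:variation} defines $\dot z_k[q]$ for every smooth separable $q$, and it involves only finitely many gradients of $q$.

\myparagraph{Step 1: All subproblems along the run are regular, almost surely}
Assume that $U_{s-1}$ has probability one, and work in its intersection with a $D$-slice, where $D\ge3s+3$. Call $q\in\cH_D$ \emph{silent} if $\nabla q_{i(k)}(z_k)=0$ for $1\le k<s$. By \eqref{eq:variation}, a silent direction has $\dot z_1=\dots=\dot z_{s-1}=0$. To first order, it therefore changes $\phi_s$ only by $q_{i(s)}$ plus a constant. Lemma~\ref{lemma:interpolation}(b) supplies the silent directions needed in the following three cases. We work in countably many charts.
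\begin{itemize}
\item Suppose $z$ differs from all $z_k(h)$ with $1\le k<s$ and $i(k)=i(s)$. Silent directions change $d\phi_s(z)$ arbitrarily. By Fact~\ref{fact}(b), all critical points of this kind are nondegenerate for almost every $h$.
\item At an earlier value $z_k(h)$ of the same block, silent directions change the Hessian of $\phi_s$ arbitrarily. By Fact~\ref{fact}(a) with $m=0$, this Hessian is nonsingular for almost every $h$.
\item The nondegenerate critical points lie on countably many smooth local branches. Where two branches $z(h)$ and $z'(h)$ differ, the derivative of $\phi_s(z(h))-\phi_s(z'(h))$ in a silent direction is $q_{i(s)}(z)-q_{i(s)}(z')$. This can be made nonzero, so the two values agree only on a null set.
\end{itemize}
For almost every $h$, the critical points of $\phi_s$ are thus nondegenerate and have distinct values. Hence $U_s$ has probability one. By induction, the run is almost surely unique.

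\myparagraph{Step 2: Two further almost sure properties}
The derivative of a smooth map vanishes almost everywhere on its zero set. Apply this to $z_k-z_l$ on the $D$-slices, for all $D$ and all $k,l$ with $i(k)=i(l)$. Almost surely,
\begin{equation}\label{eq:repeat}
i(k)=i(l)\ \text{ and }\ z_k=z_l\quad\Longrightarrow\quad \dot z_k[q]=\dot z_l[q]\quad\text{for all }q\in\textstyle\bigcup_D\cH_D.
\end{equation}

For $W$ in a countable base of $\cM$ and an integer $\tau\ge0$, define the Borel set
\[
E_{W,\tau}:=\Big\{h\in\bigcap_sU_s:\ x^t(h)\in W\text{ for all }t\ge\tau\Big\}.
\]
By the Lebesgue density theorem and Fubini's theorem, almost surely the following holds for all $W$, $\tau$, and $D$:
\begin{equation}\label{eq:density}
h\in E_{W,\tau}\quad\Longrightarrow\quad\{q\in\cH_D:h+q\in E_{W,\tau}\}\text{ has density one at }0.
\end{equation}
Fix an $h$ with all the properties obtained so far. Let $\bar x$ be the limit of its run, and let $H$ be the Hessian of $F_h$ at $\bar x$ in a product chart.

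\myparagraph{Step 3: Coupled blocks eventually stop repeating values}
Call block $i$ \emph{coupled} if $H_{ii'}\ne0$ for some $i'\ne i$. Let $\beta(k)\ge1-b$ be the first index at which block $i(k)$ has the value $z_k$. Call step $k\ge1$ \emph{fresh} if $\beta(k)=k$.

We can prescribe $\dot z_k[q]$ arbitrarily at all fresh steps up to any given time. Indeed, first fix any gradients at the initial values. Then choose the gradients at the fresh values in chronological order using \eqref{eq:variation}, and interpolate. At all other steps, $\dot z_k=\dot z_{\beta(k)}$ by \eqref{eq:repeat}.

It follows that a block of positive dimension never returns to its initial value. If it did so at step $l$, we could choose a nonzero Riemannian gradient at that value and prescribe zero at all fresh steps up to $l$. Then $\dot z_k=0$ for all $k\le l$, which contradicts \eqref{eq:variation} at step $l$.

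We next claim that, for $1\le j<l<j+b$,
\begin{equation}\label{eq:birth}
l\text{ is not fresh and }B_{lj}\ne0\quad\Longrightarrow\quad\beta(j)<\beta(l).
\end{equation}
Put $k=\beta(l)$, which is at least $1$ by the previous paragraph. Since $j$ and $l$ belong to different blocks, failure of the claim means that $\beta(j)>k$. Choose $v$ with $B_{lj}v\ne0$. Prescribe $\dot z_{\beta(j)}=v$, and zero at every other fresh step up to $l$. All variations up to step $k$ vanish, so \eqref{eq:variation} at step $k$ gives $\rgrad q_{i(k)}(z_k)=0$. Now $z_l=z_k$ and $\dot z_l=0$. Among the $b-1$ steps before $l$, only step $j$ has a nonzero variation, namely $v$. Equation \eqref{eq:variation} at step $l$ thus reads $B_{lj}v=0$, a contradiction. This proves \eqref{eq:birth}.

Suppose $H_{ii'}\ne0$ with $i\ne i'$. By continuity, the mixed derivative between these two blocks is nonzero from some step $s_0\ge1$ onward. List the steps from $s_0$ onward that update $i$ or $i'$ as $l_1<l_2<\cdots$. They alternate between the two blocks. If $l_{p+1}$ is not fresh, then \eqref{eq:birth} gives
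\[
\beta(l_p)<\beta(l_{p+1})\le l_{p+1}-b<l_p,
\]
so $l_p$ is not fresh either. The steps that are not fresh therefore form an initial segment of the list, along which $\beta$ strictly increases. On this segment $\beta<s_0$, since otherwise $\beta(l_p)$ would be an earlier fresh member of the list. The segment is therefore finite. We conclude that all sufficiently late steps of a coupled block are fresh.

\myparagraph{Step 4: The limit is not a saddle}
Suppose $H$ is not positive definite. Being nonsingular, it has a negative eigenvalue. Write $H=L+\Lambda+L^\top$, with $\Lambda\succ0$ block diagonal and $L$ strictly block lower triangular. The local sweep map $T_h$ has derivative $G=-(\Lambda+L)^{-1}L^\top$ at $\bar x$. By Lemma~\ref{lemma:GS}, $G$ has spectral radius greater than one.

Take $v\in\operatorname{range}G$ and $\eta>0$ from Lemma~\ref{lemma:escape}. The rows of $G$ belonging to uncoupled blocks vanish, so $v$ vanishes on those blocks. Choose a closed chart ball $V$ around $\bar x$ on which $T_h$ is given by regular subproblems, takes values in the chart, and satisfies $\|\mathrm DT_h-G\|\le\eta/2$. Choose a basic open set $W$ with $\bar x\in W\subset V$.

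Let $\tau$ be large, so that $h\in E_{W,\tau}$. By Step 3, for each coupled block $i$, the value $x_i^\tau$ occurs only once in the entire run and differs from $\bar x_i$. It is thus isolated among the values of that block. Let $q_i$ be a smooth bump function near $x_i^\tau$ whose support excludes all the other values. On uncoupled blocks, let $q_i=0$.

Using \eqref{eq:variation}, choose the gradients of the bumps so that $\dot x_i^\tau[q]=v_i$ on the coupled blocks. On the uncoupled blocks, $\dot x_i^\tau[q]\to0$ as $\tau\to\infty$, because there $B_{kj}\to0$ and $A_k^{-1}$ stays bounded. Fix $\tau$ so large that $\|\dot x^\tau[q]-v\|\le\eta/4$. By construction, $\nabla q_i(x_i^t)=0$ for all $i$ and all $t>\tau$.

Applying \eqref{eq:variation} to a single sweep gives
\[
\|\partial_hT_h(x^t)[q]\|\le K'\max_i\|\nabla q_i(x_i^{t+1})\|\qquad(t\ge\tau),
\]
with $K'$ independent of $t$ and $q$. Approximate each $q_i/w_i$ by a polynomial, in $C^1$ on a ball containing the run. This produces a degree $D$ and a new $q\in\cH_D$ with
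\begin{equation}\label{eq:kick}
\|\dot x^\tau[q]-v\|\le\eta/2,\qquad\sup_{t\ge\tau}\|\partial_hT_h(x^t)[q]\|\le\eta/2.
\end{equation}

Every open cone in $\cH_D$ has positive density at $0$. By \eqref{eq:density}, there are $\epsilon_n\downarrow0$ and $q^n\to q$ such that $h^n:=h+\epsilon_nq^n\in E_{W,\tau}$. For $t\ge\tau$, put $y^t=x^t(h^n)$ and $d^t=(y^t-x^t)/\epsilon_n$. Then
\[
d^{t+1}=\frac{T_{h^n}(y^t)-T_{h^n}(x^t)}{\epsilon_n}+\frac{T_{h^n}(x^t)-T_h(x^t)}{\epsilon_n}.
\]
The map $(q',x)\mapsto T_{h+q'}(x)$ is smooth near the compact set $\{0\}\times V$. For large $n$, we therefore have $\|\mathrm DT_{h^n}-G\|\le\eta$ on $V$. By \eqref{eq:kick}, we also have $\|d^\tau-v\|\le\eta$, and the second fraction has norm at most $\eta$ for all $t\ge\tau$. Since $V$ is convex in the chart,
\[
\|d^{t+1}-Gd^t\|\le\eta\,(1+\|d^t\|)\qquad(t\ge\tau).
\]
Fix such an $n$. Lemma~\ref{lemma:escape} says that $(d^t)$ is unbounded, although both runs stay in $V$. This contradiction proves $H\succ0$.
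\end{proof}

\subsection{Proof of Corollary~\ref{corollary:benign}}
\begin{proof}
Theorem~\ref{theorem:local} applies to $\lambda h$. It therefore suffices to show that, for small $\lambda$ and every $h\in\Omega$, each local minimizer of $F_{\lambda h}$ with value at most $F_{\lambda h}(x^0)$ lies within $\epsilon$ of $\argmin F$. Otherwise, take a sequence of counterexamples with $\lambda\to0$. They lie in one compact sublevel set of $F$. On this set, $\lambda h\to0$ in $C^2$, uniformly over $h\in\Omega$. A limit point is then a critical point of $F$ with positive semidefinite Hessian, at distance at least $\epsilon$ from $\argmin F$. This contradicts the hypothesis.
\end{proof}

\subsection{Proof of Theorem~\ref{theorem:BM}}
\begin{proof}
Let $F(Y)=\tr(CY^\top Y)$, and read block indices cyclically. The subproblem in block $i$ minimizes $2\langle Y_i,P_i\rangle$, where $P_i=\sum_{j\ne i}Y_jC_{ji}$. Suppose $P_i$ has full column rank, and put
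\[
\Lambda_i=(P_i^\top P_i)^{1/2},\qquad Y_i^+=-P_i\Lambda_i^{-1}.
\]
Every feasible $Y_i$ satisfies
\begin{equation}\label{eq:BMdecrease}
2\langle Y_i-Y_i^+,P_i\rangle=\|(Y_i-Y_i^+)\Lambda_i^{1/2}\|_F^2,
\end{equation}
so $Y_i^+$ is the unique minimizer.

\myparagraph{A volume identity}
Define $\vol Z=\sqrt{\det(Z^\top Z)}$. Just before block $i$ is updated, let $Z=[Y_{i+1},\dots,Y_{i-1}]$ collect the other blocks, and suppose $\vol Z>0$. This holds initially by hypothesis.

The matrix $[P_i,Y_{i+2},\dots,Y_{i-1}]$ equals $Z$ times a block triangular matrix with diagonal $C_{i+1,i},I_d,\dots,I_d$. In particular, $P_i$ has full column rank. The corresponding matrix for the next update, $Z^+=[Y_{i+2},\dots,Y_{i-1},Y_i^+]$, satisfies
\[
\vol Z^+\cdot\det\Lambda_i=\vol Z\cdot|\det C_{i+1,i}|.
\]
By induction, every such $Z$ has full column rank and every update is unique.

The columns of $Z$ are unit vectors, so $\vol Z\le1$. Let $\Lambda_i^t$ be the matrix used in the sweep from $Y^t$ to $Y^{t+1}$, and let $\Gamma=\prod_i|\det C_{i+1,i}|>0$. Multiplying the identities gives
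\[
\prod_{t<T}\prod_{i=1}^b\det\Lambda_i^t\ge\Gamma^T\vol[Y_2^0,\dots,Y_b^0]\qquad\text{for all }T.
\]
Hence $\prod_i\det\Lambda_i^t\ge\Gamma/2$ for infinitely many $t$. The $\Lambda_i^t$ are uniformly bounded, so there is $\delta>0$ with $\Lambda_i^t\succeq\delta I_d$ for all $i$ at these times.

\myparagraph{Convergence}
Along those times, \eqref{eq:BMdecrease} and the convergence of $F(Y^t)$ imply $Y^{t+1}-Y^t\to0$. A subsequence yields a limit point $\bar Y$ and matrices $\bar\Lambda_i\succ0$ such that
\begin{equation}\label{eq:BMcritical}
\bar Y_i\bar\Lambda_i+\sum_{j\ne i}\bar Y_jC_{ji}=0\qquad(i=1,\dots,b).
\end{equation}
Near $\bar Y$, the sweep map is smooth and fixes $\bar Y$. Inequality \eqref{eq:decrease} holds there for $F$, by \eqref{eq:BMdecrease} and the local argument in the proof of Theorem~\ref{theorem:rate}.

We now use the standard trapping argument \cite{AMA}. The function $F$ is analytic on an analytic manifold. The \L ojasiewicz inequality gives $|F(Y)-F(\bar Y)|^\theta\le K\|\rgrad F(Y)\|$ near $\bar Y$, for some $K>0$ and $\theta\in(0,1)$. Put $f_t=F(Y^t)-F(\bar Y)\ge0$. By concavity of $f\mapsto f^{1-\theta}$, there is $c>0$ such that
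\[
f_t^{1-\theta}-f_{t+1}^{1-\theta}\ge c\,\|Y^{t+1}-Y^t\|
\]
whenever $Y^t$ lies in a fixed neighborhood of $\bar Y$. If $f_t=0$, both sides vanish. Sum this inequality from a time at which $Y^t$ is very close to $\bar Y$. The run never leaves the neighborhood, and its remaining length is finite. Thus $Y^t\to\bar Y$ and $\Lambda_i^t\to\bar\Lambda_i$.

\myparagraph{Optimality}
Let $L$ be the strictly block lower triangular part of $C$, and let $\Lambda^t$ and $\bar\Lambda$ be the block diagonal matrices formed from the $\Lambda_i^t$ and $\bar\Lambda_i$. The updates can be written as
\[
(Y^{t+1})^\top=G_t(Y^t)^\top,\qquad G_t:=-(\Lambda^t+L)^{-1}L^\top\ \longrightarrow\ G:=-(\bar\Lambda+L)^{-1}L^\top.
\]
For $d=1$, this representation appears in \cite{WCK}.

Suppose $S:=L+\bar\Lambda+L^\top$ is not positive semidefinite. By Lemmas~\ref{lemma:GS} and~\ref{lemma:escape}, there are $v$ and $\tau$ such that $G_t\cdots G_\tau v$ is unbounded in $t$. Since $[Y_2^\tau,\dots,Y_b^\tau]$ has full column rank, there is $u\in\bbR^r$ for which $(Y^\tau)^\top u$ agrees with $v$ on blocks $2,\dots,b$. The first block column of $G_\tau$ is zero. Therefore $G_t\cdots G_\tau v=(Y^{t+1})^\top u$, which is bounded. This contradiction shows that $S\succeq0$.

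Every feasible $X$ in \eqref{eq:SDP} now satisfies
\[
\tr(CX)=\tr(SX)+\sum_i\tr(C_{ii}-\bar\Lambda_i)\ge\sum_i\tr(C_{ii}-\bar\Lambda_i).
\]
Equality holds at $X=\bar Y^\top\bar Y$, because $\bar YS=0$ by \eqref{eq:BMcritical}.
\end{proof}

\section{Auxiliary Results}\label{section:aux}
\subsection{Interpolation and Regular Subproblems}
\begin{lemma}\label{lemma:interpolation}
Consider the functions $w_ip$ with $\deg p\le D$.
\begin{itemize}
\item[\textup{(a)}] If $D$ is admissible, their values and their differentials along given pieces can be prescribed arbitrarily at one point, or at two distinct points, of $\cM_i$.
\item[\textup{(b)}] If $D\ge3k-1$, their values, gradients, and Hessians can be prescribed arbitrarily at $k$ distinct points.
\end{itemize}
\end{lemma}
\begin{proof}
Multiplication by a smooth function that is nonzero at a point acts invertibly on the Taylor coefficients up to any fixed order there. We may thus ignore $w_i$, and it suffices to prescribe data at one point while obtaining zero data at the others.

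In (a), affine functions suffice for a single point. For two points $z\ne z'$, take $p=ga$, where $a$ is an arbitrary affine function and $g(\xi)=\|\xi-z'\|^2$. This is a cubic. If $\cM_i$ lies in a sphere, then $g$ agrees on $\cM_i$ with an affine function, so a quadratic suffices.

In (b), to prescribe data at $z_1$, multiply an arbitrary quadratic by $\prod_{j=2}^k\ell_j^3$, where $\ell_j$ is affine and $\ell_j(z_j)=0\ne\ell_j(z_1)$.
\end{proof}

\begin{lemma}\label{lemma:regular}
Suppose Assumption~\ref{assumption:smooth} holds. Let $h$ range over smooth separable functions that are uniformly bounded on $\cM$, with the topology of $C^2$ convergence on compact sets. Suppose $F_{\bar h}^i(\cdot;\bar u)$ is regular, with minimizer $\bar z$. Then $F_h^i(\cdot;u)$ is regular for all $(h,u)$ near $(\bar h,\bar u)$. Its minimizer $z(h,u)$ is continuous, and for each $D$ the map $(q,u)\mapsto z(h+q,u)$ is smooth for small $q\in\cH_D$. There is also $c>0$ such that
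\[
F_h^i(\xi;u)-F_h^i(z(h,u);u)\ge c\,\|\xi-z(h,u)\|^2
\]
for all $(h,u,\xi)$ near $(\bar h,\bar u,\bar z)$.
\end{lemma}
\begin{proof}
Compact sublevel sets and the uniform bound on $h$ keep the minimizers in a compact set. As $(h,u)\to(\bar h,\bar u)$, every limit point of minimizers solves the limiting subproblem, and so equals $\bar z$. For nearby $(h,u)$, all minimizers thus lie in a small chart ball on which the subproblems are uniformly strongly convex. This gives regularity, continuity, and the growth bound. The implicit function theorem gives smoothness.
\end{proof}

\subsection{Linear Instability}
The next lemma is a form of the classical Ostrowski--Reich argument; compare \cite[Lemma 3.10]{WCK}.
\begin{lemma}\label{lemma:GS}
Let $H=L+\Lambda+L^\top$, with $\Lambda\succ0$ block diagonal and $L$ strictly block lower triangular. If $H$ is not positive semidefinite, then $G=-(\Lambda+L)^{-1}L^\top$ has spectral radius greater than one.
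\end{lemma}
\begin{proof}
Put $Q(x)=x^\top Hx$ and $d=Gx-x$, so that $Hx=-(\Lambda+L)d$. Expanding gives $Q(Gx)=Q(x)-d^\top\Lambda d$. Using the pseudoinverse of $H$, we also have
\[
|Q(x)|=|(Hx)^\top H^\dagger(Hx)|\le K\,d^\top\Lambda d
\]
for some $K>0$. If $Q(x)<0$, then $Q(Gx)\le(1+1/K)Q(x)$. Hence $\|G^tx\|$ grows exponentially.
\end{proof}

\begin{lemma}\label{lemma:escape}
Let $G$ be a real matrix with spectral radius greater than one. There are $v\in\operatorname{range}G$ and $\eta>0$ such that every sequence satisfying
\[
\|d^0-v\|\le\eta,\qquad\|d^{t+1}-Gd^t\|\le\eta\,(1+\|d^t\|)\quad(t\ge0)
\]
is unbounded.
\end{lemma}
\begin{proof}
Decompose $d=d_++d_-$ along the invariant subspaces for eigenvalues of modulus greater than one and at most one, respectively. There are $a>a'>1$ and a norm with $|d|=\max\{|d_+|,|d_-|\}$ such that $|Gd_+|\ge a|d_+|$ and $|Gd_-|\le a'|d_-|$. By equivalence of norms, it suffices to prove the lemma in this norm.

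Take $v=v_+$ with $|v|=2$; this vector lies in the range of $G$. Let $\eta=\min\{1,(a-a')/4\}$. The condition $|d_+^t|\ge\max\{1,|d_-^t|\}$ holds at $t=0$. Whenever it holds, the error in the next step is at most $2\eta|d_+^t|$, and so
\[
|d_+^{t+1}|\ge(a-2\eta)|d_+^t|\ge(a'+2\eta)|d_+^t|\ge|d_-^{t+1}|.
\]
Since $a-2\eta>1$, the condition persists and $|d_+^t|$ grows geometrically.
\end{proof}

\end{document}
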